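# Gate events limit the dynamical coarse-graining of ReLU training

Claude

*Autonomous unpublished manuscript*

**Abstract.** While its activation gates stay fixed, the training of a two-layer ReLU network with scalar input closes exactly on five moments per pattern, whatever the width $m$. We determine how much of this compression survives when every neuron switches one gate once. First, the training outputs then determine all the weights, so an exact continuous macrostate needs $3m$ coordinates. Second, the least worst-case error of an $r$-dimensional macrostate has exact order $\min\{r^{-2},(r-2m)_+^{-3}\}$ for every $r<3m$. Third, for random initial weights, $r$ moments with a Lipschitz predictor reduce the $m^{-1/2}$ error of the infinite-width model by at best a factor $r^{-3/2}$, up to logarithms, and this rate is attained for $r\le m^{1/6}$. The results hold for the three inputs and labels on which the five-moment model was demonstrated. They also hold in every input dimension, with $3m$ replaced by the number of parameters.

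---

A ReLU network learns features by moving its weights within activation regions and by carrying them from one region to another. The first motion has a macroscopic description whose size does not depend on the width. Can a better choice of variables describe the second as well? If it cannot, how accurate can a description of a given size be?

Wang, Li, Duan and Wang [1] formulated criteria for dynamical coarse-graining and derived the five-moment model, which is exact until the first gate event. They also showed that a smooth state reconstructing the whole input–output function needs $2m$ coordinates, because that function is a spline with $m$ knots. Related moment closures hold for quadratic neurons [2] and linear networks [3], and closure from a fixed initialization is studied in [4,5]. Under smoothness assumptions, moment matching compresses training to polylogarithmic width [6]. The closest work on gate events is [7], which concerns bit counts and exact replay of discrete updates from grid-valued weights. We know of no earlier determination of the accuracy of real-valued macrostates through gate events. Our arguments borrow three ideas: reading ReLU weights from kinks, usually done in input space [8]; the Borsuk–Ulam and free-knot methods of nonlinear approximation [9]; and comparing particles under a common driving field [10].

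In this letter we show that gate events make the spline obstruction of [1] reappear in *training time*, where a few outputs suffice to detect it. We use this to settle three questions: (i) *exact closure*, the dimension needed to predict the training outputs without error; (ii) *approximate closure*, the best error at each smaller dimension; and (iii) *random initialization*, the best error of a moment model on a typical network.

*Training through a gate.—* Fix inputs $x_1,\dots,x_N\in\mathbb R^d$ and labels $y\in\mathbb R^N$, and put $X_j=(x_j,1)$. A neuron is $\theta=(a,w)\in\mathbb R\times\mathbb R^{d+1}$, with the bias included in $w$. Its outputs are $\varphi_j(\theta)=a(X_j\cdot w)_+$. A network $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ has $P=(d+2)m$ parameters. Writing $\langle\cdot\rangle$ for the average over neurons, we use the training law of [1]:
$$
u=\langle\varphi(\theta_i)\rangle,\qquad \dot{\boldsymbol\theta}=-m\nabla_{\boldsymbol\theta}\tfrac12|u-y|^2. \tag{1}
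$$

Let $q=X_1$, and assume that $X_2,\dots,X_N$ span $\mathbb R^{d+1}$. We consider neurons that are active on inputs $2,\dots,N$ and cross the gate $q\cdot w=0$. In gate state $s=\mathbf 1_{\{q\cdot w>0\}}$ they obey
$$
\dot a=f_s\cdot w,\qquad \dot w=af_s,\qquad f_s=f+sgq, \tag{2}
$$
where $g=y_1-u_1$ and $f=\sum_{j\ge2}(y_j-u_j)X_j$.

Take a reference neuron $\theta_0=(a_0,w_0)$ with $a_0>0$, $q\cdot w_0=0$ and $X_j\cdot w_0>0$ for $j\ge2$. Set
$$
u^0=\varphi(\theta_0),\quad \lambda_s=q\cdot f_s(u^0),\quad \kappa=\lambda_0+\lambda_1,\quad S=\sum_{j\ge2}X_jX_j^{\mathsf T},\quad \sigma=a_0w_0\cdot Sq .
$$
We call $\theta_0$ *regular* if
$$
y_1\ne0,\qquad \lambda_0\lambda_1>0,\qquad \kappa\notin\{\sigma,2\sigma\}. \tag{3}
$$
The middle condition says that the fields on both sides cross the gate in the same direction. The value in $[0,1]$ assigned to the ReLU derivative at zero is then irrelevant.

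Regular points are common. Suppose that $x_1$ lies outside the convex hull of the other inputs, $y_1\neq0$, and $Sq$ is not parallel to $q$. Then $w_0$ can be chosen with $w_0\cdot Sq\ne0$. Since $\lambda_s+\sigma$ does not depend on $a_0$, (3) holds for all large $a_0$. For the data of [1], $x=(-1,0,1)$ and $y=(0.65,-0.35,0.55)$, the choice $a_0=2$, $w_0=(1,1)$ gives $\lambda_0=-2.35$, $\lambda_1=-1.05$ and $\sigma=2$, and is regular.

Fix a regular $\theta_0$ and a sufficiently small horizon $T>0$, independent of $m$. Let $V_0$ be the incoming velocity (2) at $(\theta_0,u^0)$, and let $v_0$ be the magnitude of its component normal to the gate. Initial neurons are taken from the open ball
$$
\mathcal B=\{\theta:\ |\theta-\theta_0+\tfrac T2V_0|<\tfrac T8v_0\}.
$$
By Lemma 1 in the Appendix, each neuron of a network in $\mathcal B^m$ has exactly one gate event in $[0,T]$, at a time $\tau\in(T/4,3T/4)$. Its *event data* are
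$$
\chi=(\tau,A,B),\qquad A=a(\tau)^2,\qquad B=a(\tau)w(\tau)\in q^\perp. \tag{4}
$$

An *$r$-dimensional model* consists of a macrostate $\Pi:\mathcal B^m\to\mathbb R^r$ and a predictor $\Phi$ that assigns an output path on $[0,T]$ to each value of $\Pi$. Both may depend on the width and the data. A reduced ODE with a readout is a special case, as is a model with memory. We write $\|\cdot\|$ for the supremum norm on $[0,T]$. All lower bounds below persist on longer horizons.

*Exact closure.—* The ball $\mathcal B$ lies in a single activation pattern. For $d=1$, five moments therefore predict every network in $\mathcal B^m$ exactly up to time $T/4$. The gate events remove this compression completely.

**Theorem 1 (Incompressibility).** *Suppose that two networks in $\mathcal B^m$ have the same training outputs on $[0,T]$, and that one of them has distinct event times. Then their initial weights agree up to a permutation of the neurons. Consequently, a model with continuous $\Pi$ that is exact on a nonempty open subset of $\mathcal B^m$ has $r\ge P$.*

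The first output has a kink at each $\tau_i$, and the change of slope reveals $A_i$. The jumps in the second derivatives of the other outputs then reveal the $B_i$. For closed macrostates, this raises the ratio $2/3$ of [1] to $1$. It requires only the training outputs, and only continuity of the macrostate. The proof is given in the Appendix.

*Approximate closure.—* Approximate models are proposed in [1] for situations in which exact closure fails. Their best possible error is
$$
E_m(r)=\inf_{\Pi\ \mathrm{continuous},\ \Phi}\ \ \sup_{\boldsymbol\theta\in\mathcal B^m}\big\|u_{\boldsymbol\theta}-\Phi(\Pi(\boldsymbol\theta))\big\|,
$$
where $u_{\boldsymbol\theta}$ is the output path from the initial state $\boldsymbol\theta$. No regularity is required of $\Phi$.

**Theorem 2 (Optimal accuracy).** *There are $c,C>0$, independent of $m$ and $r$, such that for all $m\ge1$ and $1\le r<P$,*
$$
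c\min\{r^{-2},(r-2m)_+^{-3}\}\ \le\ E_m(r)\ \le\ C\min\{r^{-2},(r-2m)_+^{-3}\}, \tag{5}
$$
*where $0^{-3}=\infty$. For $r\ge P$, $E_m(r)=0$.*

Thus accuracy $\varepsilon$ at all widths takes $\Theta(\varepsilon^{-1/2})$ variables. At a given width, the error falls as $r^{-2}$ and remains of order $m^{-2}$ until $r\approx2m+m^{2/3}$. It then falls to order $m^{-3}$, and is still of that order when a single coordinate is missing. The threshold $2m$ counts the times and sizes of the kinks, and is the same in every input dimension.

*Random initialization.—* Now let the initial neurons be independent, with a common density on $\mathcal B$ bounded above and below by positive constants. A *$\Lambda$-stable moment model* has $\Pi=\langle\phi(\theta_i)\rangle$ for a measurable $\phi:\mathcal B\to[-1,1]^r$, and
$$
\|\Phi(z)-\Phi(z')\|\le\Lambda|z-z'|_\infty
$$
on the range of $\Pi$. We take $\Lambda\ge2$. By Grönwall's inequality, this includes moments evolved by a Lipschitz ODE with a Lipschitz readout, as in the scale-stability theorem of [1].

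**Theorem 3 (Accuracy of moment models).** *There are $c,C>0$, independent of $m$, $r$ and $\Lambda$, with the following properties.*

*(a) If $r\log(\Lambda r)\le cm$, every $\Lambda$-stable model with $r$ moments has, with probability at least $3/4$, error at least*
$$
c\,m^{-1/2}\,[\,r\log(\Lambda r)\,]^{-3/2}. \tag{6}
$$

*(b) There is a $2\sqrt N$-stable model with at most $r$ moments, the same for all $m$, whose error is, with probability at least $3/4$, at most*
$$
C\,m^{-1/2}r^{-3/2}\sqrt{\log(2r)}+Cm^{-3/4}. \tag{7}
$$

With fixed gates, the moments of [1] account for the entire $m^{-1/2}$ fluctuation about the infinite-width trajectory. After gate events, any fixed number of moments with fixed $\Lambda$ leaves an error of that same order. The exponent $3/2$ is the one familiar from small-ball estimates for integrated Brownian motion [11], although the proof works directly at finite width.

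*Conclusions.—* The fixed-gate hypothesis of the five-moment closure cannot be removed by choosing other macroscopic variables. One gate event per neuron forces an exact model to retain every parameter, and (5) gives the optimal error at every smaller dimension.

The upper bounds concern one transversal event per neuron and do not cover sliding along a gate. The macrostates attaining (5) are computed from the trajectory, so they establish sharpness without giving a faster way to train. The observables in Theorem 3(b) are fixed before the network is drawn. A logarithmic gap remains between (6) and (7), and we have not matched (6) for $r>m^{1/6}$.

## Appendix: Proofs of the three theorems

### Common estimates

Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on the data and on $\theta_0$, and not on $T$ or $m$. We put $A_0=a_0^2$, $B_0=a_0w_0$, $\chi_0=(T/2,A_0,B_0)$ and $|\chi|=\max\{|\tau|,|A|,|B|\}$.

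A *driven neuron* solves (2) with $u$ replaced by a prescribed continuous path $v$. On a fixed neighborhood of $(\theta_0,u^0)$, we have $a\ge c$ and inputs $2,\dots,N$ are active. There both fields have norm at most some $V$ and cross the gate in the same direction, with normal speed at least $c$.

Every neuron considered below passes within $2VT$ of $\theta_0$. It therefore stays within $3VT$ of $\theta_0$, and its output stays within some $C_0T$ of $u^0$. We use only drives with $\|v-u^0\|\le3C_0T$. For small $T$ everything remains in the neighborhood, so a driven neuron meets the gate at most once and its path is unique in both time directions.

**Lemma 1.** *There is $\eta\in(0,1/4)$ such that the following hold for all small $T$.*

*(a) Two neurons with drives $v,\tilde v$ satisfy, for every $t_0\in[0,T]$,*
$$
\|\theta-\tilde\theta\|\le C|\theta(t_0)-\tilde\theta(t_0)|+CT\|v-\tilde v\|.
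$$
*If both have events, then*
$$
c|\chi-\tilde\chi|\le\|\theta-\tilde\theta\|\le C|\chi-\tilde\chi|+CT\|v-\tilde v\|.
$$

*(b) For each drive, every neuron started in $\mathcal B$ has an event in $(T/4,3T/4)$. The map $\theta(0)\mapsto\chi$ is bi-Lipschitz, and its image contains $\mathcal X=\{|\chi-\chi_0|\le\eta T\}$.*

*(c) Equation (1) has a unique solution from each point of $\mathcal B^m$. Its event list $(\chi_i)$ is a continuous injective function of the initial state. Every list in $\mathcal X^m$ occurs, and the initial state depends continuously on that list.*

*Proof.* (a) While the gate states agree, apply Grönwall's inequality. They disagree on at most one interval. At any time in its closure, each neuron's distance from the gate is at most the distance between the two neurons. The length of the interval is therefore at most $C$ times that distance, and the relative speed on it is at most $2V$. This proves the first estimate and gives $|\tau-\tilde\tau|\le C\|\theta-\tilde\theta\|$. The rest follows from $\theta(\tau)=(\sqrt A,B/\sqrt A)$ and the speed bound.

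(b) Before the event, $\theta(t)=\theta(0)+tV_0+O(T^2)$. Hence $|\tau-T/2|\le T/8+O(T^2)$. Conversely, integrating backward from $\chi\in\mathcal X$ ends within $O(\eta T+T^2)$ of the center of $\mathcal B$, and so inside $\mathcal B$ for small $\eta$ and $T$. The bi-Lipschitz property follows from (a).

(c) Prescribe either the initial states or the event data. By (a), the map $v\mapsto\langle\varphi(\theta_i)\rangle$ is a contraction with constant $CT\le1/2$, and it depends continuously on what was prescribed. Its fixed point is the network output. All the claims follow from this, (a) and (b). ∎

Let $\varsigma=\operatorname{sign}\lambda_0$, which is the change of $s$ at an event. For an active input,
$$
\tfrac{d}{dt}\varphi_j=(f_s\cdot w)(X_j\cdot w)+a^2X_j\cdot f_s .
$$
Since $q\cdot w=0$ at the event, $\frac{d}{dt}\varphi$ jumps there by $A\gamma(v(\tau))$. Here $\gamma$ is the affine map
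$$
\gamma_1=\varsigma\, q\cdot f_1=|\lambda_1|+O(T),\qquad \gamma_j=\varsigma\, g\,X_j\cdot q\quad(j\ge2). \tag{8}
$$
Between events, $\dot u$ is an average of polynomials in $(\theta_i,u)$, so the first three derivatives of $u$ are $O(1)$. Each event changes one term of that average. It therefore changes $\dot u$, and then also $\ddot u$, by $O(1/m)$.

We compare two networks in $\mathcal B^m$ as follows. Let their outputs be $u,\tilde u$ and their event data $\chi_i,\tilde\chi_i$, and write $\Delta\chi_i=\chi_i-\tilde\chi_i$. Let $\hat\theta_i$ be the neuron with event data $\tilde\chi_i$ and drive $u$, and put
$$
D=\langle\varphi(\theta_i)-\varphi(\hat\theta_i)\rangle .
$$
Lemma 1(a) gives
$$
\|\theta_i-\hat\theta_i\|\le C|\Delta\chi_i|,\qquad \|D\|\le2\|u-\tilde u\|. \tag{9}
$$

### Proof of Theorem 1

Write $z^\perp$ for the projection of $z$ onto $q^\perp$. Since $X_2,\dots,X_N$ span, a fixed linear map sends $\varphi(\theta)$ to $\omega=aw^\perp$. Let $\Omega$ be the image of $D$ under this map, so that $\|\Omega\|\le C\|D\|$. On $q^\perp$ define
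$$
Mb=\sigma b+(b\cdot Sq)B_0,\qquad Z_i=\kappa\,\Delta B_i-M\langle\Delta B\rangle .
$$
The eigenvalues of $M$ lie in $\{\sigma,2\sigma\}$. By (3), $\kappa\neq0$ and $\kappa-M$ is invertible. Since $\langle Z\rangle=(\kappa-M)\langle\Delta B\rangle$, it follows that
$$
\max_i|\Delta B_i|\le C\max_i|Z_i|. \tag{10}
$$

**Lemma 2 (Curvature test).** *Let $t<t'$ be times at which no event occurs and each $\theta_i$ has the same gate state as $\hat\theta_i$. Let $I=\{i:t<\tau_i<t'\}$ and $\mu=|I|/m$. Suppose that, for all $i$,*
$$
|\Delta B_i|\le\delta,\qquad |\Delta A_i|\le\sqrt T\delta,\qquad |\Delta\tau_i|\le\delta(t'-t).
$$
*Then*
$$
\ddot\Omega(t')-\ddot\Omega(t)=\frac{\varsigma y_1}{m}\sum_{i\in I}Z_i+O\big(\delta(t'-t)+\sqrt T\delta\mu\big). \tag{11}
$$

*Proof.* From (2), $\dot\omega=(f_s\cdot w)w^\perp+a^2f^\perp$. Hence
$$
\ddot\omega=Q(\theta)\dot f+n(\theta)\dot g+R_s(\theta,u),
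$$
where
$$
Q(\theta)z=(z\cdot w)w^\perp+a^2z^\perp,\qquad n(\theta)=(q\cdot w)_+w^\perp,
$$
$$
R_s=a|f_s|^2w^\perp+3a(f_s\cdot w)f^\perp .
$$
Let $\bar Q,\bar n,\bar R$ be the averaged differences of these quantities between $\theta_i$ and $\hat\theta_i$. The drive is common to both families, so $\ddot\Omega=\bar Q\dot f+\bar n\dot g+\bar R$.

For each $i$, the three differences have time derivative $O(\delta)$ when the gate states agree, by (9). Otherwise their derivative is $O(1)$, and this lasts for a time at most $\delta(t'-t)$. Apart from jumps, $\bar Q,\bar n,\bar R$ therefore change by $O(\delta(t'-t))$ on $[t,t']$.

Only $R_s$ jumps. Its jump is
$$
\varsigma(|f_1|^2-|f_0|^2)B=\varsigma g\,[q\cdot(f_0+f_1)]\,B .
$$
The coefficient of $B$ is Lipschitz in time and equals $\varsigma y_1\kappa+O(T)$. Thus
$$
\bar R(t')-\bar R(t)=\frac{\varsigma y_1\kappa}{m}\sum_{i\in I}\Delta B_i+O\big(\delta(t'-t)+T\delta\mu\big). \tag{12}
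$$

The same derivative bounds show that $\theta_i-\hat\theta_i$ stays within $O(T\delta)$ of the difference of the two event points. It therefore equals $(0,\Delta B_i/a_0)+O(\sqrt T\delta)$ on $[0,T]$. All neurons are within $O(T)$ of $\theta_0$, and $q\cdot w_0=q\cdot\Delta B_i=0$. Consequently
$$
\bar n=O(\sqrt T\delta),\qquad \bar Q=O(\delta),\qquad \bar Q\,Sq=A_0^{-1}M\langle\Delta B\rangle+O(\sqrt T\delta).
$$
Finally, (8) gives
$$
\dot f(t')-\dot f(t)=-\varsigma\mu A_0y_1Sq+O(T\mu+t'-t),\qquad \dot g(t')-\dot g(t)=O(\mu+t'-t).
$$
So $\bar Q\dot f+\bar n\dot g$ changes by $-\varsigma\mu y_1M\langle\Delta B\rangle$, up to the error in (11). Adding (12) proves the lemma. ∎

Suppose now that $u=\tilde u$ and that the $\tau_i$ are distinct. By (8), each event contributes a positive jump $A_i\gamma_1/m$ to $\dot u_1$, and there are no other jumps. After relabeling, therefore, $\Delta\tau_i=0$ and $\Delta A_i=0$ for all $i$. By (9), $\Omega=0$.

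Apply Lemma 2 with $\delta=\max_i|\Delta B_i|$, and let $t\uparrow\tau_i$ and $t'\downarrow\tau_i$. This gives $|Z_i|\le C\sqrt T\delta$ for every $i$. By (10), $\delta\le C\sqrt T\delta$, so $\delta=0$ when $T$ is small. The initial states then agree by Lemma 1(c).

The event-list map is continuous and injective between spaces of dimension $P$, so it is open by invariance of domain. Every nonempty open subset of $\mathcal B^m$ thus contains a smaller one on which the event times are distinct and in a fixed order. There the output path determines $\boldsymbol\theta$, so the macrostate of an exact model is injective. A continuous injection from an open subset of $\mathbb R^P$ into $\mathbb R^r$ requires $r\ge P$. ∎

### Proof of Theorem 2

**Lemma 3 (Slope test).** *Suppose that $|\Delta\chi_i|\le\delta$ for all $i$, and let $J\subset[0,T]$ be an interval of length $h$. Suppose that a fraction $\mu$ of the indices share one pair $(\chi,\tilde\chi)$, with $\tau,\tilde\tau$ in the middle half of $J$ and $|\Delta\tau|\le\delta h$. Suppose that every other pair $\theta_i,\hat\theta_i$ stays in a common gate state throughout $J$. Then*
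$$
\mu\,(h|\Delta A|+|\Delta\tau|)\le C(\|D\|+\delta h^2). \tag{13}
$$

*Proof.* Put $p=A\gamma_1(u(\tau))$ and $\tilde p=\tilde A\gamma_1(u(\tilde\tau))$. Both lie in $[c,C]$. Let
$$
W(t)=\mu\,[\,p(t-\tau)_+-\tilde p(t-\tilde\tau)_+].
$$
By (8), $D_1-W$ is $C^1$ on $J$. Its second derivative is $O(1)$ between $\tau$ and $\tilde\tau$, and $O(\delta)$ elsewhere. It therefore differs from an affine function by $O(\delta h^2)$.

Write $E=\|D\|+\delta h^2$. On the first quarter of $J$ we have $W=0$, so this affine function is $O(E)$ there, and hence on all of $J$. It follows that $W=O(E)$ on $J$. On the last quarter,
$$
W(t)=\mu\,[(p-\tilde p)(t-\tau)-\tilde p\,\Delta\tau].
$$
Thus $\mu h|p-\tilde p|$ and $\mu|\Delta\tau|$ are both $O(E)$. Since $p-\tilde p=\gamma_1(u(\tau))\Delta A+O(|\Delta\tau|)$, (13) follows. ∎

We use the Borsuk–Ulam theorem in the following form: a continuous map into $\mathbb R^r$ from the unit sphere of a normed space of dimension greater than $r$ takes equal values at some antipodal pair. We map such a sphere continuously into $\mathcal X^m$, and then into $\mathcal B^m$ by Lemma 1(c). The two networks at the antipodal pair receive the same prediction. One of them therefore has error at least
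$$
\tfrac12\|u-\tilde u\|\ge\tfrac14\|D\|.
$$

In both constructions, $\delta=\eta T$ and the neurons are divided into $k\le m$ groups, with sizes between $m/(2k)$ and $2m/k$. We write $c_T$ for positive constants that may depend on $T$.

*Lower bound for $r<m$.* Take $k=r+1$. Divide $[T/2,T/2+\eta T]$ into $k$ cells of length $h=\eta T/k$, with centers $t_l$. For $\alpha\in\mathbb R^k$ with $|\alpha|_\infty=1$, give group $l$ the event data
$$
(t_l,\ A_0+\tfrac12\delta\alpha_l,\ B_0).
$$
At the antipodal pair, apply Lemma 3 to a cell with $|\alpha_l|=1$:
$$
\frac{\delta h}{2k}\le C\|D\|+C\delta h^2\le C\|D\|+CT\frac{\delta h}{k}.
$$
For small $T$, this yields $\|D\|\ge c_Tk^{-2}$, as required.

*Lower bound for $m\le r<P$.* Let $k$ be the least positive integer with $2m+dk>r$. Then $k\le m$ and $k\le1+(r-2m)_+$.

Divide $[T/2,T/2+\eta T]$ into $2k+1$ intervals of equal length $H$. Call them alternately gaps and blocks, starting with a gap. Give the neurons of group $l$ disjoint cells of length $h=kH/(2m)$ inside block $l$, and let $t_i$ be the center of the cell of neuron $i$. Note that $c_T/m\le h\le T/m$ and $h\le H$. For neuron $i$ in group $l$, set
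$$
\tau_i=t_i+\tfrac12\sqrt T\delta h\,\beta_i,\qquad A_i=A_0+\tfrac12\sqrt T\delta\,\alpha_i,\qquad B_i=B_0+\tfrac12\delta\, b_l .
$$
Here $b_l\in q^\perp$, and $(\alpha,\beta,b)$ ranges over the sphere $\max_{i,l}\{|\alpha_i|,|\beta_i|,|b_l|\}=1$ in a space of dimension $2m+dk$. There are two cases at the antipodal pair.

Suppose first that some $|\alpha_i|$ or $|\beta_i|$ equals $1$. Lemma 3, applied to the cell of neuron $i$, gives
$$
\sqrt T\,\frac{\delta h}{m}\le C\|D\|+CT\,\frac{\delta h}{m}.
$$
For small $T$, this yields $\|D\|\ge c_Tm^{-2}$.

Otherwise some $|b_l|$ equals $1$. The vectors $Z_i$ are constant on each group, and by (10) they have norm at least $c\delta$ on some group. Apply Lemma 2 with $t$ and $t'$ in the two gaps adjacent to that group's block. Then $H\le t'-t\le3H$. The main term of (11) is a fixed vector of norm at least $c\delta/k$, and the error is $O(\sqrt T\delta/k)$.

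On a gap with center $t_*$,
$$
\Omega(t_*-\tfrac H2)-2\Omega(t_*)+\Omega(t_*+\tfrac H2)=\int\big(\tfrac H2-|t-t_*|\big)_+\,\ddot\Omega(t)\,dt .
$$
The mean of $\ddot\Omega$ with this weight is therefore $O(\|D\|/H^2)$. Averaging (11) over the two gaps gives
$$
\frac{c\delta}{k}\le \frac{C\|D\|}{H^2}+C\sqrt T\,\frac\delta k .
$$
For small $T$, this yields $\|D\|\ge c_Tk^{-3}$.

In both cases $\|D\|\ge c_T\min\{m^{-2},k^{-3}\}$, which proves the lower bound in (5).

*Upper bounds.* Given $k\ge1$, take as knots the points $lT/k$ for $0\le l\le k$ and the order statistics $\tau_{(\lceil lm/k\rceil)}$ for $1\le l\le k$. The sorted knots depend continuously on $\boldsymbol\theta$. Each open cell between them has length at most $T/k$ and contains at most $m/k$ events. By the bounds following (8), both $\dot u$ and $\ddot u$ oscillate by $O(1/k)$ on each cell.

Store the knots and the values of $u$ at the knots and cell midpoints. This is a continuous macrostate with at most $C_1k$ coordinates. The piecewise linear interpolant $u^{\rm lin}$ has error $O(k^{-2})$.

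For the second bound, also store the $2m$ numbers $\tau_i,A_i$. Define
$$
U(t)=\langle A_i\gamma(u(\tau_i))(t-\tau_i)_+\rangle,
$$
and define $U^{\rm lin}$ by the same formula with $u^{\rm lin}$ in place of $u$. The stored numbers determine $U^{\rm lin}$.

By (8), $u-U$ is $C^1$, and its second derivative equals $\ddot u$ between events. On each cell it is therefore within $O(k^{-3})$ of a quadratic. Also, $U-U^{\rm lin}$ is within $O(k^{-4})$ of an affine function on each cell, because the cell contains at most $m/k$ of its kinks, each of size $O(k^{-2}/m)$. Predict $U^{\rm lin}$ plus the quadratic interpolant of $u-U^{\rm lin}$ at the endpoints and midpoint of each cell. This interpolation has bounded norm, so the error is $O(k^{-3})$.

Take $k=\lfloor r/C_1\rfloor$ in the first construction and $k=\lfloor(r-2m)/C_1\rfloor$ in the second. If $r<C_1$, the constant prediction $u^0$ suffices. If $r-2m<C_1$, the bound $O(r^{-2})$ already implies (5). For $r\ge P$, store $\boldsymbol\theta$ itself. ∎

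### Proof of Theorem 3

Constants may now depend on $T$ and on the initial density. Let $\Psi_v(t,\theta)$ be the output of the neuron started at $\theta$ with drive $v$, and let $\mathbb E\Psi_v$ be its mean over $\theta$ with $v$ held fixed. By Lemma 1,
$$
\|\Psi_v(\cdot,\theta)-\Psi_{\tilde v}(\cdot,\theta)\|\le\tfrac12\|v-\tilde v\|. \tag{14}
$$
A bi-Lipschitz map distorts volume by bounded factors. By Lemma 1(b), under any fixed drive the event time has density at most $C$ everywhere, and at least $c$ on $[T/2,T/2+\eta T]$.

*Part (a).* We first prove a small-ball bound. If $k\le cm$ and $\varepsilon=c\,m^{-1/2}k^{-3/2}$, with $c$ sufficiently small, then every fixed network output $u^*$ satisfies
$$
\Pr(\|u-u^*\|\le3\varepsilon)\le Ce^{-ck}. \tag{15}
$$

On this event, $u=\langle\Psi_u\rangle$ and (14) give $\|\langle\Psi_{u^*}\rangle-u^*\|\le6\varepsilon$. The neurons driven by $u^*$ are independent, and event data in the rest of this argument refer to that drive.

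Divide $[T/2,T/2+\eta T]$ into $k$ cells of length $h$, with centers $t_l$. On cell $l$, take the second difference, with step $h/2$, of the first component of $m\langle\Psi_{u^*}\rangle/h$. By (8) it equals $Y_l+N_l$, where
$$
Y_l=\sum_ip_i\Big(\frac12-\frac{|\tau_i-t_l|}h\Big)_+,\qquad p_i=A_i\gamma_1(u^*(\tau_i))\in[c,C],
$$
and $N_l$ is a sum of $m$ independent terms of size $O(h)$.

Let $c_1>0$ be a small constant, chosen below. By Hoeffding's inequality, all the $N_l$ lie within $\frac12c_1\sqrt{mh}$ of their means, except with probability $2ke^{-c/h}\le Ce^{-ck}$. Choose the constant in $\varepsilon$ so that $24\varepsilon m/h\le\frac12c_1\sqrt{mh}$. Outside the exceptional set, the event in (15) then confines each $Y_l$ to a deterministic interval of radius $c_1\sqrt{mh}$.

Let $m_l$ be the number of events in cell $l$, and choose $c_2>0$ with $\mathbb Em_l\ge2c_2mh$. By Chernoff's inequality, a given set of $\lceil k/2\rceil$ cells receives less than half its expected count with probability at most $e^{-cm}$. There are at most $2^k$ such sets. Hence at least $k/2$ cells have $m_l\ge c_2mh$, except with probability $2^ke^{-cm}$. This is at most $e^{-k}$ when $k/m$ is small.

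Condition on the cell, if any, in which each event falls. The $Y_l$ are then independent, and each is a sum of $m_l$ bounded, independent, identically distributed terms. These terms have variance at least $c$, because $p_i\in[c,C]$ and the event time has density comparable to the uniform one on the cell. By the Berry–Esseen theorem, $Y_l$ lies in a given interval of radius $\rho$ with probability at most $C(\rho+1)/\sqrt{m_l}$. For $\rho=c_1\sqrt{mh}$ and $m_l\ge c_2mh$, this is at most $1/2$ once $c_1$ and $k/m$ are small. All the $Y_l$ are thus confined with conditional probability at most $2^{-k/2}$. This proves (15).

Now take a $\Lambda$-stable model. By Chebyshev's inequality, $|\Pi-\mathbb E\Pi|_\infty\le4\sqrt{r/m}$ except with probability $1/16$. Cover this cube by at most $(C\Lambda\sqrt r\,k^{3/2})^r$ cubes of side $\varepsilon/\Lambda$. If two networks have macrostates in the same small cube and both have error at most $\varepsilon$, their outputs are within $3\varepsilon$ of each other. Choose one such network in each cube that contains one, and apply (15):
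$$
\Pr(\text{error}\le\varepsilon)\le\tfrac1{16}+(C\Lambda\sqrt r\,k^{3/2})^r\,Ce^{-ck}.
$$
For $k=\lceil C_2r\log(\Lambda r)\rceil$ with $C_2$ sufficiently large, the right side is at most $1/4$. This proves (6).

*Part (b).* Let $\bar u$ be the infinite-width trajectory, that is, the fixed point of $v\mapsto\mathbb E\Psi_v$. Both $u$ and $\bar u$ are $C$-Lipschitz in time. Put $\xi=\langle\Psi_{\bar u}\rangle-\bar u$. By (14) and independence,
$$
\|u-\bar u\|\le2\|\xi\|,\qquad \mathbb E\|\xi\|\le\mathbb E|\xi(0)|+\int_0^T\mathbb E|\dot\xi|\,dt\le Cm^{-1/2}. \tag{16}
$$
If $r<2N$, predict $\bar u$ and apply Markov's inequality.

Otherwise take $k=\lfloor r/N\rfloor-1$ and retain the moments
$$
\langle\Psi_{\bar u}(lT/k,\theta_i)-u^0\rangle,\qquad 0\le l\le k .
$$
Their observables are bounded by $C_0T\le1$. They determine the piecewise linear interpolant $\xi^{\rm lin}$ of $\xi$, which has norm at most $2C_0T$. Predict the unique solution of
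$$
\hat u=\mathbb E\Psi_{\hat u}+\xi^{\rm lin}.
$$
By (14), this predictor is well defined and $2\sqrt N$-stable. Put
$$
G(v)=\langle\Psi_v-\Psi_{\bar u}\rangle-\mathbb E(\Psi_v-\Psi_{\bar u}).
$$
Then $u=\mathbb E\Psi_u+\xi+G(u)$, and so
$$
\|u-\hat u\|\le2\|\xi-\xi^{\rm lin}\|+2\|G(u)\|. \tag{17}
$$

Consider the first term. On a given cell, the derivative of one neuron's interpolation error is $O(1)$ if its event lies in that cell, which has probability $O(1/k)$. Otherwise the derivative is $O(1/k)$. Thus $\frac d{dt}(\xi-\xi^{\rm lin})$ is an average of $m$ independent, centered, bounded terms of variance $O(1/k)$. By Bernstein's inequality, its $L^p$ norm is at most $C(\sqrt{p/(mk)}+p/m)$ for $p\ge2$.

Integrate over the cell, and take the maximum over the $k$ cells at the cost of a factor $k^{1/p}$. With $p=2+\log k$, we obtain
$$
\mathbb E\|\xi-\xi^{\rm lin}\|\le Cm^{-1/2}k^{-3/2}\sqrt{\log(2k)}+C/m. \tag{18}
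$$

For the second term, let $\mathcal V$ be the set of $C$-Lipschitz drives within $\rho=C_3m^{-1/2}$ of $\bar u$. By (16), $u\in\mathcal V$ with probability at least $11/12$ when $C_3$ is large. Consider the functions
$$
\theta\mapsto\Psi_v(t,\theta)-\Psi_{\bar u}(t,\theta),\qquad t\in[0,T],\quad v\in\mathcal V .
$$
They include zero and are uniformly bounded by $\rho$. They depend Lipschitz-continuously on $(t,v)$. Since bounded Lipschitz paths have uniform metric entropy $O(1/\epsilon)$, the covering numbers of this class satisfy $\log\mathcal N(\epsilon)\le C/\epsilon$. Hoeffding's inequality gives sub-Gaussian increments in the uniform metric, so Dudley's inequality [12, Theorem 8.1.3] yields
$$
\mathbb E\sup_{v\in\mathcal V}\|G(v)\|\le Cm^{-1/2}\int_0^{2\rho}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le Cm^{-3/4}. \tag{19}
$$
Apply Markov's inequality to (18) and (19), each with failure probability $1/12$, and insert the bounds in (17). This proves (7). ∎

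## References

[1] L.-J. Wang, D. Li, H. Duan, and J. Wang, *Dynamical coarse-graining of neural-network training*, arXiv:2610.36180.

[2] L. Ziyin, Y. Xu, T. Poggio, and I. Chuang, *Neural quadratic forms: A unified minimal model for sudden learning and scaling laws*, arXiv:2608.13335.

[3] S. Y. Zhang and G. Peyré, *Global exponential convergence of two-layer linear network training*, arXiv:2610.09356.

[4] S. Marcotte, G. Peyré, and R. Gribonval, *Intrinsic training dynamics of deep neural networks*, arXiv:2508.07370.

[5] S. Tao, *When parameter gradient flows close in representation space*, arXiv:2610.27474.

[6] H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, and L. Ziyin, *A universal compression theory for lottery ticket hypothesis and neural scaling laws*, arXiv:2510.00504.

[7] *How many bits do activation crossings reveal in ReLU training?*, arXiv:2612.21363.

[8] D. Rolnick and K. P. Kording, *Reverse-engineering deep ReLU networks*, Proc. ICML (2020).

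[9] R. A. DeVore, R. Howard, and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. **63**, 469 (1989).

[10] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. **1464**, 165 (1991).

[11] D. Khoshnevisan and Z. Shi, *Chung's law for integrated Brownian motion*, Trans. Amer. Math. Soc. **350**, 4253 (1998).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
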